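# Length generalization and off-policy evaluation with hidden states: The exact minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to predict a time-homogeneous process with $S$ hidden states over a horizon that the data do not cover. We make no observability, mixing or singular value assumption. For a hidden Markov model, learning the law of sequences of length $H$ to total variation error $\epsilon$ takes $(H/\ell)^{4S-3}/\epsilon^2$ training sequences of length $\ell$. For a partially observable Markov decision process logged with uniformly random actions, evaluating history-dependent policies takes $H^{4S-4}/\epsilon^2$ episodes. For fixed model sizes, both counts are necessary and sufficient up to one logarithmic factor. The upper bounds follow from one inequality, which extends the tensorization of Hellinger distance to processes with hidden states. Our estimator does not need to know $S$. We also find the optimal width of confidence intervals, which can adapt to $S$ only in part.

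## 1 Introduction

In a sequential learning problem, a model is often used over longer stretches of time than the data describe. A sequence model may be trained on sequences of length $\ell$ and then asked to generate $H\gg\ell$ symbols. In off-policy reinforcement learning (RL), the logged episodes may be long, but the behavior policy agrees with the target policy for only a few consecutive steps. Importance sampling [17] corrects for this mismatch at a cost that is exponential in $H$.

We consider both problems for time-homogeneous processes with $S$ hidden states. Their noiseless version is classical: two probabilistic automata with $S$ and $S'$ states that agree on all words shorter than $S+S'$ agree on every word [16]. We address the statistical version. How fast does an error on short windows grow with the horizon, and how many samples are needed as a result?

Most guarantees for this question require a well-conditioned model. The spectral algorithm of [9] learns long sequences from short ones, with a bound that depends on inverse singular values. Off-policy bounds for partially observable Markov decision processes (POMDPs) use belief coverage and revealing conditions [20, 22], or a mixing condition [10]. The constants in these conditions can be arbitrarily bad with two hidden states. The short-memory predictor of [19] needs no such condition, but its Kullback–Leibler (KL) bound of $(\log S)/\ell$ per step does not control a sequence of length $H\gg\ell$. The length generalization bounds of [3] concern noiseless identification. If the kernels may change with the time step, off-policy evaluation can require exponentially many episodes [11, 15].

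In this paper, we find the exact exponent for the whole class of time-homogeneous $S$-state models. Suppose that importance weights are bounded on windows of $W$ steps. We show that $n$ episodes of length $\ell$ give minimax error of order
$$
\Big(\frac HW\Big)^{2S-3/2}\sqrt{\frac{W}{n\ell}},
$$
up to a logarithmic factor, whenever this quantity is below one. Table 1 lists three cases.

**Table 1.** Episodes needed for error $\epsilon$, with model sizes fixed. The last column is tight up to a factor $\log(H/\epsilon)$.

| Setting | Importance sampling | This paper |
|---|---|---|
| No actions, training length $\ell<H$ | not applicable | $(H/\ell)^{4S-3}/\epsilon^2$ |
| Uniform logging over $A$ actions, any target policy, $\ell=H$ | $A^H/\epsilon^2$ | $H^{4S-4}/\epsilon^2$ |
| Logger departs from a reactive target with probability at most $\beta$ per step, $\ell=H$ | $(1-\beta)^{-H}/\epsilon^2$ | $(\beta H)^{4S-4}/\epsilon^2$ |

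The closest work is that of Dann et al. [5], on MDPs of rank $r$. They estimate the first $3r$ expected rewards by importance sampling and extrapolate by the Cayley–Hamilton theorem. This gives policy search with a horizon factor $(H/r)^{4r}$, and they prove a lower bound of the form $(H/r)^{\Omega(r)}$. We follow their idea of applying importance weights only on short windows. Their recurrence concerns powers of one matrix, so it needs a stationary memoryless policy and additive rewards. We control the whole trajectory law under history-dependent policies, and our upper and lower exponents coincide. On the other hand, their bound is free of the number of observations, whereas ours is nearly linear in it.

Our analysis is also related to the uniform growth bound of order $t^{d-1}$ for products of $t$ matrices of size $d$ with joint spectral radius one. That bound was conjectured in [6], and a proof is presented in [4]. We prove a version for sums over observations under adaptive control. Two further arguments, specific to probability laws, each save a factor $\sqrt{H/W}$ when $\ell=H$. Both are needed for the exact exponent. Our lower bound adapts moment matching from the theory of finite mixtures [8, 21].

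Section 2 sets up the problem, and Section 3 describes the estimator. Section 4 states the bounds, Section 5 proves them, and Section 6 concludes.

## 2 Problem formulation

There are $O$ observations and $A$ actions. An $S$-state model $\theta=(\mu,\mathbb O,\mathbb T)$ starts in a hidden state drawn from $\mu$. At each step, the state $s$ emits $o\sim\mathbb O(\cdot\mid s)$, the agent picks an action $a$, and the next state is drawn from $\mathbb T(\cdot\mid s,o,a)$. The kernels do not depend on time. For $A=1$, this is a hidden Markov model with a general joint kernel for the observation and the next state, also called a probabilistic automaton.

A *word* of length $t$ is a sequence $w=o_1a_1\cdots o_ta_t$. Let $K_{oa}(s,s')=\mathbb O(o\mid s)\mathbb T(s'\mid s,o,a)$, and let $K_w$ be the product of these matrices along $w$. A policy may depend on the entire observed history. We write
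$$\pi(w)=\prod_{i=1}^t\pi(a_i\mid o_1a_1\cdots o_i).$$
We write $\pi_v$ for the continuation of $\pi$ after the word $v$, so that $\pi(vw)=\pi(v)\pi_v(w)$. The first $t$ steps have the law
$$
P^\pi_{\theta,t}(w)=\pi(w)\,\mu K_w\mathbf 1 .
$$
Distributions over states are row vectors, and we call them *beliefs*.

The data are $n$ independent episodes $\tau^1,\dots,\tau^n\sim P^b_{\theta,\ell}$, where $b$ is the behavior policy. Given a target policy $\pi$ and a horizon $H\ge\ell$, the goal is to estimate $P^\pi_{\theta,H}$, or the value
$$
J_\theta(\pi)=\sum_{w}P^\pi_{\theta,H}(w)R(w).
$$
Here the return $R(w)\in[0,1]$ is a known function of the trajectory. Random rewards are treated as part of the observations.

We use $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $h^2(p,p')=\sum_w(\sqrt{p(w)}-\sqrt{p'(w)})^2$. An error bound in TV implies the same bound on the value, for every $R$.

## 3 The estimation algorithm

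We use penalized maximum likelihood over a grid, in the manner of [2]. Fix $\delta\in(0,1)$. For $k\ge1$, let
$$
r_k=6n\ell(k+O),\qquad \lambda_k=3k^2AO\log(r_k+1)+\log(2^{k+2}/\delta).
$$
Let $\Theta_k$ be the set of $k$-state models in which every entry of $\mu$, $\mathbb O$ and $\mathbb T$ is a multiple of $1/r_k$.

> **Algorithm 1**
>
> 1. **Input:** Episodes $\tau^1,\dots,\tau^n$ and the confidence parameter $\delta$.
> 2. For a model $\theta'$, set $\mathcal L(\theta')=\prod_{j=1}^n\mu'K'_{\tau^j}\mathbf 1$.
> 3. Find $(\hat S,\hat\theta)$ maximizing $\log\mathcal L(\theta')-k\lambda_k$ over $k\ge1$ and $\theta'\in\Theta_k$.
> 4. **Output:** The order $\hat S$, the law $P^\pi_{\hat\theta,H}$ and the value $J_{\hat\theta}(\pi)$.

A maximizer exists because $\mathcal L\le1$ and $k\lambda_k\to\infty$. The fit uses neither $S$ nor $b$, and one fit serves all targets and horizons. Our claims concern sample size, not running time.

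## 4 Main results

The analysis uses the following notion of overlap between policies.

**Definition 1 (Coverage).** Let $W\ge1$ be an integer and let $C\ge1$. A policy $\pi$ is *$(W,C)$-covered* by $b$ if $\pi_v(w)\le C\,b_u(w)$ for every word $w$ of length $W$ and all words $u,v$ whose lengths are multiples of $W$.

We have three settings in mind, each with a natural window length $W_*$.

- **(S1) Length generalization.** Here $A=1$. The only policy is $(W,1)$-covered for every $W$. Set $W_*=\ell$.
- **(S2) Uniform logging.** Here $A\ge2$ and $b$ is uniform. Every policy is $(1,A)$-covered. Set $W_*=1$.
- **(S3) Perturbed logging.** Here $A\ge2$, and $\pi$ is *reactive*, meaning a fixed rule $\pi(a\mid o)$ of the current observation. After every history, $b$ gives each action probability at least $(1-\beta)\pi(a\mid o)$, where $0<\beta\le1/2$. Then $\pi$ is $(\lfloor1/\beta\rfloor,4)$-covered. Set $W_*=1/\beta$.

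**Theorem 1 (Extrapolation).** *Let $\theta$ and $\theta'$ have $S$ and $S'$ states, and let $d=S+S'$. Suppose that $\pi$ is $(W,C)$-covered by $b$ and that $2dW\le\ell\le H$. Then*
$$
\mathrm{TV}\big(P^\pi_{\theta,H},P^\pi_{\theta',H}\big)\le(72Cd^3)^d\Big(\frac HW\Big)^{d-3/2}\sqrt{\frac W\ell}\;h\big(P^b_{\theta,\ell},P^b_{\theta',\ell}\big).
$$

*Proof.* Given in Section 5.1.

**Remark 1.** The sizes $A$ and $O$ do not appear. In (S1), the choice $W=\lfloor\ell/(2d)\rfloor$ gives an amplification factor of order $(H/\ell)^{S+S'-3/2}$. For $S=S'=1$, this is the familiar factor $\sqrt{H/\ell}$ for independent symbols.

Define
$$
\varrho_d(W)=\Big(\frac HW\Big)^{d-3/2}\sqrt{\frac W{n\ell}},\qquad
\mathcal E(k,k')=\big(72C(k+k')^3\big)^{k+k'}\sqrt{3k'\lambda_{k'}}\;\varrho_{k+k'}(W).
$$
For $W\le H$, the quantity $\mathcal E$ increases in both arguments.

**Theorem 2 (Upper bound).** *Let $\theta$ have $S$ states. With probability at least $1-\delta$, Algorithm 1 returns $\hat S\le S$, and*
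$$
\mathrm{TV}\big(P^\pi_{\theta,H},P^\pi_{\hat\theta,H}\big)\le\mathcal E(\hat S,S)\le\mathcal E(S,S)
$$
*simultaneously for all $H\ge\ell$, all $(W,C)$ with $4SW\le\ell$, and all $(W,C)$-covered policies $\pi$.*

*Proof.* Given in Section 5.2.

For the lower bound, name two of the observations $0$ and $1$, and name one action $\mathsf{stay}$.

**Theorem 3 (Lower bound).** *Let $S\le\bar S$, $d=S+\bar S$, $O\ge2$ and $H\ge\max(\ell,d)$. Suppose that $b$ plays $\mathsf{stay}$ with probability at most $1-\beta$ after every history, where $\beta\in[0,1]$. Put $W_0=\min(\ell,1/\beta)$, with $1/0=\infty$. Let $\pi$ always play $\mathsf{stay}$, and let $R$ indicate that all $H$ observations are $0$.*

*There are models $\theta_0$ and $\theta_1$, with $S$ and $\bar S$ states respectively, such that*
$$
\mathrm{TV}\big((P^b_{\theta_0,\ell})^{\otimes n},(P^b_{\theta_1,\ell})^{\otimes n}\big)\le\frac1{10},\qquad
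|J_{\theta_0}(\pi)-J_{\theta_1}(\pi)|\ge c\min\{1,\varrho_d(W_0)\},
$$
*where $c>0$ depends only on $S$ and $\bar S$.*

*Proof.* Given in Section 5.3.

The two bounds match in all three settings.

**Corollary 1 (Sample complexity).** *Fix $S$, $A$ and $O\ge2$. Let $4S\le\ell\le H$, and in (S3) let $\beta\ge4S/\ell$. Let $\epsilon$ be below a constant that depends on $S$, and put*
$$
n_*=\frac{W_*}{\ell}\Big(\frac H{W_*}\Big)^{4S-3}\frac1{\epsilon^2}.
$$
*In each of (S1)–(S3), the worst-case number of episodes needed for error $\epsilon$ with probability $0.9$ is $\Omega(n_*)$ and $O(n_*\log(H/\epsilon))$. This holds for estimating the law in TV and for estimating one value. In (S2) with $S\ge2$, it also holds for finding an $\epsilon$-optimal history-dependent policy.*

**Corollary 2 (Confidence intervals).** *Fix $S\le\bar S$, $A$ and $O\ge2$. Let $4\bar S\le\ell\le H$, and in (S3) let $\beta\ge4\bar S/\ell$. Call an interval valid if it contains $J_\theta(\pi)$ with probability at least $0.9$ for every model with at most $\bar S$ states. The following hold in each of (S1)–(S3).*

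1. *Some valid interval has width $O(\varrho_{S+\bar S}(W_*)\sqrt{\log(n\ell)})$ with probability at least $0.9$, under every $S$-state model.*
2. *For some instance with $S$ states, every valid interval has width $\Omega(\min\{1,\varrho_{S+\bar S}(W_*)\})$ with probability at least $0.7$.*

*Proof.* Both corollaries are proved in Section 5.4.

**Remark 2.** The point estimate attains the exponent $2S-3/2$ without knowing $S$. A valid interval has exponent $S+\bar S-3/2$, halfway between the exponents for the true and the permitted numbers of states. Limits on adaptive intervals of this kind are known in nonparametric estimation [14].

**Remark 3.** Some authors require $\mathbb T$ not to depend on $o$. Our upper bounds apply to that subclass unchanged. The models in Theorem 3 can be put in that form with one extra state: draw each emission in advance, and merge all states that are about to emit $1$. For that subclass, the exponent of $H$ in the second row of Table 1 therefore lies between $4S-8$ and $4S-4$.

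## 5 Convergence analysis

### 5.1 Analysis of the extrapolation error

We first study an abstract controlled system. In the proof of Theorem 1, each of its steps will be a block of $W$ steps of the original model.

Controls $\alpha$ and outputs $y$ range over finite sets. We are given nonnegative matrices $K_{\alpha y}$ and $K'_{\alpha y}$, of sizes $S$ and $S'$, such that $\sum_yK_{\alpha y}$ and $\sum_yK'_{\alpha y}$ are row-stochastic for every $\alpha$. Let $M_{\alpha y}=\mathrm{diag}(K_{\alpha y},K'_{\alpha y})$, which has size $d\ge2$.

A *strategy* $\varphi$ selects each control as a function of the earlier outputs. For an output sequence $v$, let $M^\varphi_v$ be the corresponding matrix product. For beliefs $\nu$ and $\nu'$ of the two systems, let $\Delta(\nu,\nu')$ be the Hellinger distance $h$ between their laws of $2d$ outputs, maximized over strategies.

For a seminorm $N$ on $\mathbb R^d$, define the seminorm
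$$
\mathcal BN(x)=\max_\alpha\sum_yN(xM_{\alpha y}).
$$
The map $\mathcal B$ is monotone, subadditive and positively homogeneous, and $\mathcal B\|\cdot\|_1\le\|\cdot\|_1$. Backward induction gives
$$
\mathcal B^tN(x)=\max_\varphi\sum_{|v|=t}N(xM^\varphi_v).
$$
Let $N_0(x)=|x\mathbf 1|$. Then $\mathcal B^tN_0(\nu,-\nu')$ is the largest $\ell_1$ distance between the two laws of $t$ outputs.

The first lemma builds seminorms that act like successive finite differences: each one is driven only by those of higher order. We use John's theorem [12], which says that every norm $N$ on $\mathbb R^d$ admits a Euclidean norm $|\cdot|$ with $|x|\le N(x)\le\sqrt d\,|x|$.

**Lemma 1.** *Let $U$ and $V$ be norms on $\mathbb R^d$ with $\mathcal BU\le gU$ and $\mathcal BV\le LV$, where $g,L\ge1$. There are seminorms $E_1,\dots,E_d$ with the following properties.*

- *(i) $E_i\le\sqrt d\,V$ for all $i$, and $V\le\sqrt d\sum_iE_i$.*
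- *(ii) $\mathcal B^tE_i\le g^t\sum_{j\ge i}(3dLt)^{j-i}E_j$ for all $t\ge1$.*
- *(iii) Suppose that $U\le cV$ on a two-dimensional subspace, where $c\ge2$. Then every seminorm $N\le\min(U,V)$ satisfies $N\le c\sqrt d\sum_{i\ge2}E_i$.*
- *(iv) $E_d(x)\le\sqrt d\,U(x)V(z)/U(z)$ for all $x$ and all $z\ne0$.*

*Proof.* Apply John's theorem to $U$ and $V$, and diagonalize the two quadratic forms simultaneously. We obtain linear coordinates $\xi_1,\dots,\xi_d$ and numbers $0<\sigma_1\le\dots\le\sigma_d$ such that the two Euclidean norms are
$$
|x|_V^2=\sum_j\xi_j(x)^2,\qquad |x|_U^2=\sum_j\sigma_j^2\xi_j(x)^2 .
$$
Let $F_i=\{f:\xi_1(f)=\dots=\xi_i(f)=0\}$, and define
$$
E_i(x)=\frac1{\sigma_i}\min_{f\in F_i}U(x-f).
$$
For $f\in F_i$, we have $U(x-f)\ge\sigma_i|\xi_i(x)|$. Choosing $f$ to cancel the last $d-i$ coordinates of $x$ gives $U(x-f)\le\sqrt d\,\sigma_i|x|_V$. Hence $|\xi_i|\le E_i\le\sqrt d\,V$, and (i) follows.

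Fix $x$ and $i$, and write $x=x'+f$ with $f\in F_i$ and $U(x')=\sigma_iE_i(x)$. For $j>i$, the inclusion $F_j\subseteq F_i$ gives $\sigma_iE_i\le\sigma_jE_j$. Thus $|\xi_j(x')|\le U(x')/\sigma_j\le E_j(x)$, and
$$
V(f)\le\sqrt d\sum_{j>i}\big(|\xi_j(x)|+|\xi_j(x')|\big)\le2\sqrt d\sum_{j>i}E_j(x).\tag{1}
$$
Therefore
$$
\mathcal BE_i(x)\overset{(a)}{\le}\frac{\mathcal BU(x')}{\sigma_i}+\sqrt d\,\mathcal BV(f)\overset{(b)}{\le}gE_i(x)+2dL\sum_{j>i}E_j(x).
$$
Step (a) uses the triangle inequality for $\mathcal BE_i$, together with $E_i\le U/\sigma_i$ and (i). Step (b) uses the hypotheses and (1).

Let $Z$ be the matrix with ones strictly above the diagonal and zeros elsewhere. Iterating the last display gives $\mathcal B^tE\le g^t(I+2dLZ)^tE$ componentwise. For $j>i$,
$$
\big[(I+2dLZ)^t\big]_{ij}=\sum_{k\ge1}\binom tk(2dL)^k\binom{j-i-1}{k-1}\le(1+2dLt)^{j-i}.
$$
This proves (ii).

For (iii), the two-dimensional subspace contains a nonzero $z\in F_1$. For this vector,
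$$\sigma_2|z|_V\le U(z)\le cV(z)\le c\sqrt d\,|z|_V,$$
so $\sigma_2\le c\sqrt d$. The decomposition above, with $i=2$, gives $N(x)\le\sigma_2E_2(x)+V(f)$. Now apply (1).

Finally, $E_d=U/\sigma_d$ and $U(z)\le\sqrt d\,\sigma_dV(z)$, which give (iv). ∎

The discounted sum in the next lemma is a standard device from [18]. The point of the lemma is that its first $2d$ terms control the whole sum.

**Lemma 2.** *Let $q$ be a seminorm, let $L=6d^2$, and let $V=\sum_{t\ge0}L^{-t}\mathcal B^tq$. Then*
$$q\le V,\qquad \mathcal BV\le LV,\qquad V\le4\max_{0\le t<2d}\mathcal B^tq.$$

*Proof.* The series converges because $q$ is at most a multiple of $\|\cdot\|_1$. The first two claims follow from the definition and the subadditivity of $\mathcal B$.

For $\eta>0$, the norm $V_\eta=V+\eta\|\cdot\|_1$ also satisfies $\mathcal BV_\eta\le LV_\eta$. Apply parts (i) and (ii) of Lemma 1 to $U=\|\cdot\|_1$ and $V_\eta$, with $g=1$, and let $\eta\to0$. For $t\ge1$, we obtain
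$$
L^{-t}\mathcal B^tq\le a_tV,\qquad a_t=d^3(3dLt)^{d-1}L^{-t}.
$$
Here $a_{2d}=1/(36d)$, and $a_{t+1}/a_t\le\sqrt e/L\le1/2$ for $t\ge2d$. The terms with $t\ge2d$ therefore sum to at most $V/2$. The other terms sum to at most $2\max_{t<2d}\mathcal B^tq$. ∎

We now choose $q$. Let $\bar x$ be the uniform distribution on the $d$ states, and let $\bar p_\alpha(y)=\bar xM_{\alpha y}\mathbf 1$. Every probability vector $x\in\mathbb R^d$ satisfies
$$
xM_{\alpha y}\mathbf 1\le d\,\bar p_\alpha(y).\tag{2}
$$
Define
$$
q(x)=\max_\alpha\Big(\sum_y\frac{(xM_{\alpha y}\mathbf 1)^2}{\bar p_\alpha(y)}\Big)^{1/2}.
$$
Terms with $\bar p_\alpha(y)=0$ have zero numerator and are omitted. The Cauchy–Schwarz inequality gives $N_0\le q$. From now on, $V$ is the seminorm of Lemma 2 for this $q$.

**Lemma 3.** *For all beliefs $\nu$ and $\nu'$, we have $V(\nu,-\nu')\le8\sqrt d\,\Delta(\nu,\nu')$.*

*Proof.* Let $z=(\nu,-\nu')$ and $t<2d$. Take a strategy $\varphi$ attaining $\mathcal B^tq(z)$. After each output sequence $v$ of length $t$, let it play a control attaining $q(zM_v^\varphi)$. Write $p$ and $p'$ for the two output laws. By (2) and the inequality $(a-a')^2\le2(a+a')(\sqrt a-\sqrt{a'})^2$,
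$$
q(zM^\varphi_v)^2\le2d\,\big(p(v)+p'(v)\big)\sum_y\big(\sqrt{p(vy)}-\sqrt{p'(vy)}\big)^2 .
$$
Take square roots, sum over $v$, and apply the Cauchy–Schwarz inequality. This bounds $\mathcal B^tq(z)$ by $2\sqrt d$ times the Hellinger distance between the laws of $t+1$ outputs. That distance is at most $\Delta(\nu,\nu')$, by data processing. Lemma 2 completes the proof. ∎

Let $\kappa=\max_xq(x-\bar x)$, where $x$ ranges over probability vectors in $\mathbb R^d$. Thus $\kappa^2$ is the largest $\chi^2$ divergence of a one-step output law from $\bar p_\alpha$.

The next lemma constructs the norm $U$. Its part (ii) replaces one factor $T$ by $\sqrt T$ in the final bound. Its part (iii) lets us measure the leading error term at any pair of beliefs, so that every window of an episode is informative.

**Lemma 4.** *Suppose that $\kappa>0$, and let $T\ge1$. There is a norm $U$ such that:*

- *(i) $N_0\le U$ and $\mathcal BU\le(1+1/T)U$.*
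- *(ii) $U\le6\sqrt T\,q$ on a two-dimensional subspace.*
- *(iii) $U(\mu,-\mu')\le\frac52U(\nu,-\nu')$ for any two pairs of beliefs.*

*Proof.* Put $\gamma=T/(T+1)$ and $\rho=\min(1,\sqrt T\kappa)$. Define
$$
U_0=(1-\gamma)\sum_{t\ge0}\gamma^t\mathcal B^tN_0,\qquad U=U_0+\rho\|\cdot\|_1 .
$$
We have $N_0\le\mathcal B^tN_0\le\|\cdot\|_1$ and $\mathcal BU_0\le U_0/\gamma$. This gives (i).

Start the $d$-state system from a probability vector $x$, under any strategy. Compare its outputs with those of the reference process that answers each control $\alpha$ with a fresh draw from $\bar p_\alpha$. Each conditional KL divergence is at most the corresponding $\chi^2$ divergence, and hence at most $\kappa^2$. By the chain rule and Pinsker's inequality, the laws of $t$ outputs are within $\sqrt{2t}\,\kappa$ in $\ell_1$.

For probability vectors $x$ and $x'$, it follows that $\mathcal B^tN_0(x-x')\le\min(2,3\sqrt t\,\kappa)$. The distribution $(1-\gamma)\gamma^t$ has mean $T$, so Jensen's inequality gives $U_0(x-x')\le3\rho$. Hence
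$$
U(x-x')\le5\rho.\tag{3}
$$
Since $U(\nu,-\nu')\ge2\rho$, part (iii) follows.

For (ii), let $x^*$ attain $\kappa$, and consider $x=a\bar x+a'(x^*-\bar x)$ with $a,a'\in\mathbb R$. Expand the sum defining $q(x)^2$ at a control attaining $q(x^*-\bar x)$. The cross term vanishes because $(x^*-\bar x)\mathbf 1=0$. Thus $q(x)^2\ge a^2+\kappa^2a'^2$. By (3) and $U(\bar x)\le2$,
$$
U(x)\le2|a|+5\sqrt T\kappa|a'|\le\sqrt{4+25T}\,q(x)\le6\sqrt T\,q(x).\qquad∎
$$

**Lemma 5.** *For every integer $T\ge1$ and any two pairs of beliefs,*
$$
\mathcal B^TN_0(\mu,-\mu')\le(18d^3)^d\,T^{d-3/2}\Big(\Delta(\nu,\nu')+\frac{\Delta(\mu,\mu')}T\Big).
$$

*Proof.* If $\kappa=0$, both systems produce the reference process, and the left side is zero. Assume that $\kappa>0$. Let $z_0=(\mu,-\mu')$, $z_1=(\nu,-\nu')$ and $\Gamma=3dLT=18d^3T$.

Apply Lemma 1 to the norm $U$ of Lemma 4 and to $V_\eta=V+\eta\|\cdot\|_1$. Then
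$$
\begin{aligned}
\mathcal B^TN_0(z_0)&\overset{(a)}{\le}6\sqrt{dT}\sum_{i\ge2}\mathcal B^TE_i(z_0)\\
&\overset{(b)}{\le}6e\sqrt{dT}\sum_{2\le i\le j\le d}\Gamma^{j-i}E_j(z_0)\\
&\overset{(c)}{\le}6e\,d\sqrt T\,\Big(\tfrac52\Gamma^{d-2}V_\eta(z_1)+d^2\Gamma^{d-3}V_\eta(z_0)\Big).
\end{aligned}
$$
Step (a) uses Lemma 1(iii) with $c=6\sqrt T$, which applies by Lemma 4 and $N_0\le q\le V_\eta$. Step (b) uses Lemma 1(ii) and $(1+1/T)^T\le e$. In step (c), the term $(i,j)=(2,d)$ is bounded by Lemmas 1(iv) and 4(iii). Every other term has $j-i\le d-3$ and is bounded by Lemma 1(i).

Let $\eta\to0$ and apply Lemma 3. The resulting bound is at most
$$120e\,d^{3/2}\sqrt T\,\Gamma^{d-2}\big(\Delta(\nu,\nu')+\Delta(\mu,\mu')/T\big).$$
Finally, $120e\,d^{3/2}\le(18d^3)^2$ for $d\ge2$. ∎

#### Proof of Theorem 1

Write $h$ for the Hellinger distance in the theorem. If $h>1$, the right side exceeds one, because $d\ge2$ and $H\ge\ell$. We may therefore assume that $h\le1$. Let $T=\lceil H/W\rceil$ and $B=\lfloor\ell/(2dW)\rfloor\ge1$.

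Take the outputs $y$ to be the words of length $W$. Take the controls to be the policies $\pi_v$ with $|v|\in\{0,W,\dots,(T-1)W\}$. Set $K_{\alpha y}=\alpha(y)K_y$ and $K'_{\alpha y}=\alpha(y)K'_y$. The strategy that plays $\pi_v$ after $v$ reproduces $\pi$ for $TW\ge H$ steps. Thus
$$
2\,\mathrm{TV}\big(P^\pi_{\theta,H},P^\pi_{\theta',H}\big)\le\mathcal B^TN_0(\mu,-\mu').\tag{4}
$$

We next apply importance weights on a window of $2d$ blocks. Let $u$ be a word whose length is a multiple of $W$. For any strategy and any $w=y_1\cdots y_{2d}$, coverage gives $\prod_i\alpha_i(y_i)\le C^{2d}b_u(w)$. The action probabilities are common to the two models and factor out of the squared Hellinger distance. Hence
$$
\Delta(\nu,\nu')^2\le C^{2d}\sum_{|w|=2dW}b_u(w)\Big(\sqrt{\nu K_w\mathbf 1}-\sqrt{\nu'K'_w\mathbf 1}\Big)^2.\tag{5}
$$
Taking $u$ empty and using data processing gives $\Delta(\mu,\mu')\le C^dh$.

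Let $\Delta_*=\min_{\nu,\nu'}\Delta(\nu,\nu')$, which is attained by compactness. Divide the first $2dWB$ steps of an episode into $B$ windows. Consider a history $u$ that ends at a window boundary and has positive probability under both models. Apply (5) to the two posterior beliefs given $u$. The two conditional laws of the next window then have affinity
$$
\sum_w\sqrt{p(w)p'(w)}\le1-\frac{\Delta_*^2}{2C^{2d}}.
$$
Applying this bound to one window at a time, we obtain
$$
e^{-h^2}\le1-\frac{h^2}2\le\Big(1-\frac{\Delta_*^2}{2C^{2d}}\Big)^B\le\exp\Big(-\frac{B\Delta_*^2}{2C^{2d}}\Big).
$$
Thus $\Delta_*\le C^dh\sqrt{2/B}$.

Use Lemma 5 with a pair attaining $\Delta_*$. Since $B\le T$, (4) yields
$$
2\,\mathrm{TV}\big(P^\pi_{\theta,H},P^\pi_{\theta',H}\big)\le(1+\sqrt2)(18Cd^3)^d\,T^{d-3/2}\frac h{\sqrt B}.
$$
The theorem follows from $T\le2H/W$, $B\ge\ell/(4dW)$ and $\sqrt d\le2^d$. ∎

**Remark 4.** Theorem 1 extends to linear models of dimension $S$, such as predictive state representations [13]. In these models the simplex is replaced by a compact convex set of beliefs. This set spans $\mathbb R^S$, lies in $\{x\mathbf 1=1\}$, and generates a cone that every $K_{oa}$ preserves.

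Let $\mathcal K\subset\mathbb R^d$ be the convex hull of the two belief sets, and use its points in place of probability vectors. Replace $\|\cdot\|_1$ by the norm with unit ball $\mathrm{conv}(\mathcal K\cup-\mathcal K)$. Replace $\bar x$ by the mean of $d$ points of $\mathcal K$ with largest absolute determinant, that is, of a barycentric spanner [1]. By Cramer's rule, every point of $\mathcal K$ has coordinates in $[-1,1]$ in this basis, so (2) holds. The rest of the proof is unchanged.

### 5.2 Analysis of Algorithm 1

**Lemma 6.** *With probability at least $1-\delta$, we have $\hat S\le S$ and $h^2(P^b_{\theta,\ell},P^b_{\hat\theta,\ell})\le3S\lambda_S/n$.*

*Proof.* Let $\Lambda(\theta')=\mathcal L(\theta')/\mathcal L(\theta)$. The behavior probabilities cancel, so this is the likelihood ratio of the data. Write $h_{\theta'}=h(P^b_{\theta,\ell},P^b_{\theta',\ell})$.

Consider one of the probability vectors $p$ that define $\theta$, with $j\le S+O$ entries. The integers $\lceil(r_S-j)p_i\rceil$ sum to at most $r_S$. Hence some probability vector on the grid dominates $(1-\frac1{6n\ell})p$. Each hidden path has a weight that is a product of $2\ell+1$ entries. It follows that some $\tilde\theta\in\Theta_S$ satisfies
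$$
\Lambda(\tilde\theta)\ge\Big(1-\frac1{6n\ell}\Big)^{n(2\ell+1)}\ge\frac12 .
$$
By the definition of the algorithm,
$$
\Lambda(\hat\theta)\ge\tfrac12\exp(\hat S\lambda_{\hat S}-S\lambda_S).\tag{6}
$$

For each fixed $\theta'$, we have $\mathbb E\Lambda(\theta')\le1$ and $\mathbb E\sqrt{\Lambda(\theta')}\le e^{-nh_{\theta'}^2/2}$. Also, $|\Theta_k|\le(r_k+1)^{3k^2AO}$, so $\sum_k|\Theta_k|e^{-\lambda_k}\le\delta/4$. By Markov's inequality and a union bound, the following hold with probability at least $1-\delta$, for all $k$ and all $\theta'\in\Theta_k$:
$$
\Lambda(\theta')<\tfrac12e^{\lambda_k},\qquad\sqrt{\Lambda(\theta')}<\tfrac12e^{\lambda_k-nh_{\theta'}^2/2}.\tag{7}
$$
If $\hat S>S$, then $\hat S\lambda_{\hat S}-S\lambda_S\ge\lambda_{\hat S}$, and (6) contradicts the first part of (7). Thus $\hat S\le S$. The second part of (7), together with (6), gives $nh^2_{\hat\theta}\le(S+2)\lambda_S\le3S\lambda_S$. ∎

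#### Proof of Theorem 2

On the event of Lemma 6, apply Theorem 1 to $\theta$ and $\hat\theta$, with $d=S+\hat S\le2S$. That event does not depend on $H$, $W$, $C$ or $\pi$. ∎

### 5.3 Analysis of the lower bound

Let $m=S+\bar S-1\ge1$. We construct two models whose difference is a divided difference of order $m$.

**Lemma 7.** *There are $u_0>0$ and continuous functions $w_i:[0,u_0]\to\mathbb R$ and $x_i:[0,u_0]\to(0,1)$, for $1\le i\le\bar S$, that depend only on $S$ and $\bar S$ and satisfy the following. First,*
$$x_i(0)=\frac i{2\bar S},\qquad w_i(0)=\frac{\mathbb 1\{i\le S\}}S.$$
*Second, for every $u\in(0,u_0]$ and every polynomial $f$, there is $\zeta\in(0,1)$ with*
$$
\sum_iw_i(u)f(x_i(u))-\sum_iw_i(0)f(x_i(0))=u\,\frac{f^{(m)}(\zeta)}{m!}.\tag{8}
$$

*Proof.* Keep $x_i=i/(2\bar S)$ fixed for $i>S$. Map the $m+1$ variables $w_1,\dots,w_{\bar S},x_1,\dots,x_S$ to the moments $\sum_iw_ix_i^k$, for $k=0,\dots,m$.

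The Jacobian at the stated initial point is invertible. Indeed, a left null vector gives a polynomial of degree at most $m$ with double roots at $x_1,\dots,x_S$ and roots at $x_{S+1},\dots,x_{\bar S}$. These are $m+1$ roots with multiplicity, so the polynomial is zero. The inverse function theorem now gives a curve along which moments $0,\dots,m-1$ are constant and moment $m$ increases by $u$.

The left side of (8) is a linear functional of $f$, supported on at most $m+1$ points. It vanishes on polynomials of degree below $m$ and equals $u\ne0$ on $x^m$. By Lagrange interpolation, it has exactly $m+1$ support points, and it equals $u$ times the divided difference at these points. The mean value theorem for divided differences [7] gives (8). ∎

#### Proof of Theorem 3

*The models.* In both models, the hidden state is redrawn from the initial distribution after an observation $1$, and after any action other than $\mathsf{stay}$. Only the observations $0$ and $1$ occur.

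The model $\theta_0$ has a uniform initial distribution on $S$ states. State $i$ emits $1$ with probability $x_i(0)/H$, and the state does not change between redraws.

For $\theta_1$, fix $u\in(0,u_0]$, and abbreviate $w_i=w_i(u)$ and $x_i=x_i(u)$. A state $i\le S$ emits $1$ with probability $x_i/H$ and does not change between redraws. For $j>S$, the weight $w_j$ may be negative. To realize it, put
$$\omega=\frac1{2S\bar S},\qquad c_j=\frac{w_j}\omega,\qquad y_j=x_1+c_j(x_j-x_1).$$
Under $\mathsf{stay}$, state $j$ does one of the following:

- It emits $1$, with probability $y_j/H$.
- It emits $0$ and moves to state $1$, with probability $(x_j-y_j)/H$.
- It emits $0$ and remains in place, with probability $1-x_j/H$.

The initial probabilities are $\omega$ for each $j>S$, $w_i$ for $2\le i\le S$, and $w_1-\sum_{j>S}(\omega-w_j)$ for state $1$. They sum to one, by (8) with $f=1$.

By continuity, we can decrease $u_0$, independently of $H$, so that all these probabilities are nonnegative and every state emits $1$ with probability in $[1/(4\bar SH),1/H]$.

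By induction on $t$, a run started in state $j>S$ emits $t$ consecutive zeros under $\mathsf{stay}$ with probability
$$c_j(1-x_j/H)^t+(1-c_j)(1-x_1/H)^t.$$
After a redraw, the probability of $t$ consecutive zeros under $\mathsf{stay}$ is therefore
$$
G_u(t)=\sum_iw_i(u)\big(1-x_i(u)/H\big)^t
$$
in $\theta_1$, and $G_0(t)$ in $\theta_0$. The emission bounds give $G_u(t)\ge1/e$ for $t\le H-1$.

*Separation.* For $m\le t\le H$, (8) gives
$$
|G_u(t)-G_0(t)|=u\binom tmH^{-m}(1-\zeta/H)^{t-m}\ge\frac ue\Big(\frac t{mH}\Big)^m.\tag{9}
$$
The two values of $\pi$ are $G_u(H)$ and $G_0(H)$. They differ by at least $u/(em^m)$.

*Information in the data.* Call the number of steps since the last redraw the *age*. It is a function of the observed history. At age $t\le H-1$, the conditional probability of observing $1$ is
$$p_u(t)=1-\frac{G_u(t+1)}{G_u(t)}$$
in $\theta_1$, and $p_0(t)$ in $\theta_0$. Both lie in $[1/(4\bar SH),1/H]$.

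Apply (8) to $f(x)=(x/H-p_0(t))(1-x/H)^t$. The left side equals $G_u(t)(p_u(t)-p_0(t))$. Since $|x/H-p_0(t)|\le1/H$ on $[0,1]$, Leibniz's rule gives
$$
|p_u(t)-p_0(t)|\le\frac{eu}{H^m}\Big[\frac1H\binom tm+\binom t{m-1}\Big]\le\frac{2eu\,(t+1)^{m-1}}{H^m}.
$$
The KL divergence contributed by a step of age $t$ is thus at most
$$
\frac{(p_u(t)-p_0(t))^2}{p_0(t)(1-p_0(t))}\le32e^2\bar S\,u^2(t+1)^{2m-2}H^{1-2m}.
$$

At any step, the age is at least $k$ with probability at most $(1-\beta)^k$, and it is less than $\ell$. A geometric variable on $\{1,2,\dots\}$ with success probability $\beta>0$ has $k$-th moment at most $k!/\beta^k$. Hence
$$\mathbb E(\text{age}+1)^{2m-2}\le(2m-2)!\,W_0^{2m-2}.$$
The actions contribute nothing to the KL divergence. By the chain rule, the divergence between the two laws of the data is at most
$$
c'u^2\,n\ell\,W_0^{2m-2}H^{1-2m}=\frac{c'u^2}{\varrho_d(W_0)^2},\qquad c'=32e^2\bar S\,(2m-2)!.
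$$
Take $u=\min\{u_0,\varrho_d(W_0)/\sqrt{50c'}\}$. Pinsker's inequality gives total variation at most $1/10$, and (9) gives the stated separation. ∎

### 5.4 Proofs of the corollaries

#### Proof of Corollary 1

For the upper bound, apply Theorem 2 with $\delta=0.1$. Use $W=\lfloor\ell/(4S)\rfloor$ in (S1), $W=1$ in (S2), and $W=\lfloor1/\beta\rfloor$ in (S3). In each case $C$ is constant, and $W$ is within a constant factor of $W_*$. The error is $O(\varrho_{2S}(W_*)\sqrt{\log(n\ell)})$, which is at most $\epsilon$ for some $n=O(n_*\log(H/\epsilon))$. In (S2), the bound holds for all policies at once. A maximizer of $J_{\hat\theta}$ is therefore suboptimal by at most twice this error.

For the lower bound, apply Theorem 3 with $\bar S=S$. Take $\beta=0$ in (S1) and $\beta=1/2$ in (S2). In (S3), let $b$ play $\mathsf{stay}$ with probability $1-\beta$. Then $W_0$ is within a factor two of $W_*$. If $n$ is below a small enough multiple of $n_*$, the two values differ by more than $4\epsilon$. An estimator that is $\epsilon$-accurate with probability $0.9$ under both models would force the two data laws to be at total variation distance at least $0.8$. This is a contradiction. An estimate of the law gives an estimate of the value, so the bound covers both tasks.

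For policy optimization in (S2) with $S\ge2$, we have $m\ge3$, so (8) gives $G_u(1)=G_0(1)$. Let $\bar G=(G_0(H)+G_u(H))/2$. Define the return as follows:

- It is $1$ on the word made of $H$ pairs $(0,\mathsf{stay})$.
- It is $\bar G/G_0(1)\le1$ on words that begin with the observation $0$ and an action other than $\mathsf{stay}$.
- It is $0$ otherwise.

Let $G$ denote $G_0(H)$ or $G_u(H)$, according to the model. The optimal value is $\max(\bar G,G)$. A policy that plays $\mathsf{stay}$ with probability $1-p$ after a first observation $0$ has value at most $p\bar G+(1-p)G$. In one of the two models, it is suboptimal by at least $|G_u(H)-G_0(H)|/4>\epsilon$. No policy is $\epsilon$-optimal in both, and the same testing argument applies. ∎

**Remark 5.** In (S2), the evaluation bound also holds for averages of per-step rewards. Give reward one to every action other than $\mathsf{stay}$. Let the target play $\mathsf{stay}$ for $\lfloor H/2\rfloor$ steps, and then switch permanently to another action if it saw only zeros in those steps. Its average reward is $G_u(\lfloor H/2\rfloor)\lceil H/2\rceil/H$, so (9) gives a separation of the same order.

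#### Proof of Corollary 2

Choose $W$ as in the previous proof, with $\bar S$ in place of $S$, and take $\delta=0.1$. By Theorem 2 and the monotonicity of $\mathcal E$, the interval $J_{\hat\theta}(\pi)\pm\mathcal E(\hat S,\bar S)$ is valid. Under an $S$-state model, $\hat S\le S$ with probability at least $0.9$, and the width is then at most $2\mathcal E(S,\bar S)$. This proves the first claim.

For the second claim, take $\theta_0$ and $\theta_1$ from Theorem 3, with $b$ as in the previous proof. Under $\theta_0$, a valid interval contains $J_{\theta_0}(\pi)$ with probability at least $0.9$. By the total variation bound, it contains $J_{\theta_1}(\pi)$ with probability at least $0.8$. It therefore contains both values with probability at least $0.7$. ∎

## 6 Conclusions and future work

We found the exact minimax exponent for predicting a time-homogeneous process with hidden states beyond the windows that its data cover. One inequality gives the rates for length generalization, off-policy evaluation and control, and confidence intervals.

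A logarithmic factor separates our upper and lower bounds, and we have not determined the best dependence of the constants on $S$, $A$ and $O$. The exact exponent for the subclass in Remark 3 also remains open. A further question is whether the optimal rate can be attained in time polynomial in $O$, since Algorithm 1 searches a grid.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[2] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.

[3] T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.

[4] M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

[5] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021. arXiv:2106.11519.

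[6] J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

[7] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 2005.

[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[9] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

[10] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[11] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[13] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. *NeurIPS*, 2001.

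[14] M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.

[15] Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

[16] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[17] D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

[18] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.

[19] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

[20] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

[21] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

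[22] Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025. arXiv:2503.01134.
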